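# The least rank of diff-convex representations of Weber problems on symmetric cones

Claude

*Autonomous unpublished manuscript*

The iteration bounds of Valkonen's interior point methods for differences of convex functions grow with the rank of the underlying symmetric cone. For the Weber problem with $n$ attracting or repelling sites in $\mathbb R^m$, the usual formulation has rank $2n$. We construct exact representations of rank $O(m)$, whatever the number of sites. We also show that rank $2m$ is necessary for generic data when $m\ge2$ and $n\ge Cm^5$. Rank $O(m^2)$ suffices for all signed sums of Euclidean norms of affine mappings, and for all continuous piecewise affine functions. The subtraction is indispensable: without it the rank is unbounded, already for convex Weber functions on the line. Large dimension is indispensable too. For $m\ge2$, a representation on a cone of dimension $D$ has rank $\Omega(\sqrt{n/\log D})$, and rank $\Omega(n/\log D)$ if the cone is a product of second-order cones.

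**Keywords:** symmetric cone, Jordan rank, diff-convex, Weber problem, extended formulation

**AMS Subject Classification:** 90C26, 90C51, 90B85, 14P10

## 1. Introduction

Let $a_1,\dots,a_n\in\mathbb R^m$ be distinct sites with non-zero real weights, and consider the *Weber function*

$$h(y):=\sum_{i=1}^n w_i\|y-a_i\|. \tag{1}$$

Its minimisation is one of the applications of the interior point methods that Valkonen [19] developed for differences $f-\nu$ of two convex functions of the form

$$f(y)=\max\{\langle B^*y+c,p\rangle \mid p\in\mathcal K,\ Ap=b\}, \tag{2}$$

with $\mathcal K$ a symmetric cone. The size of the cone enters his iteration bounds through its rank $r$. The local method gains a factor $\tau$ in accuracy in $O(Mr\log\tau^{-1})$ steps, where $M$ measures the conditioning of the Newton systems [19, Theorem 4.8]. The bound for the sequential convex method is polynomial in the rank of the cone of $f$ [19, Theorem 5.1]. With one second-order cone for each site, (1) has $r=2n$.

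We ask how far $r$ can be reduced by choosing a different exact representation. For many sites we determine the answer up to a constant factor. Every function (1) has a representation of rank $O(m)$ (Theorem 4.2). If $m\ge2$ and $n\ge Cm^5$, then for generic sites and weights no symmetric cone of rank below $2m$ will do (Theorem 5.2). The construction also gives rank $O(m^2)$ for every signed sum of norms of affine mappings, and for every continuous piecewise affine function, with any number of terms or pieces.

This reduction depends on taking a difference. Even on the line, Weber functions with positive weights have no representations of bounded rank as a single function (2) (Theorem 5.3). It also has a price. For $m\ge2$, representations whose dimension is polynomial in $n$ need rank $\Omega(n/\log n)$ on products of second-order cones, and $\Omega(\sqrt{n/\log n})$ on arbitrary symmetric cones (Theorem 6.2). Among second-order cone formulations of polynomial size, the usual one is therefore optimal to within a logarithm. All these results concern the rank. We claim neither a faster algorithm nor a lower bound on iterations.

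Conic representations are usually measured by their size; see [9] for the general framework. Generic $n$-gons need linear lifts of size $\Omega(n^{1/2})$ and semidefinite lifts of order $\Omega(n^{1/4})$ [8, 10]. Such parameter counts do not bound the rank, since a second-order cone has rank two in every dimension. The obstructions of Fawzi [5] and Saunderson [17] are independent of the dimension, but they exclude products of any number of given cones. They do not apply to (1), which has a second-order cone representation from the outset. On the positive side, Scheiderer [18] represents Nash-smooth, positively curved bodies by cones of bounded dimension, without bounding their number. Hertrich and Loho [14] introduced the study of the size of differences of two linear programs. Finally, the universal barrier [15] has parameter $O(m)$ on every convex body in $\mathbb R^m$, but it does not come from a symmetric cone. We know of no earlier bound on the rank that is independent of the number of sites.

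Section 2 fixes the notation. Section 3 develops a calculus for counting cones, which Section 4 applies to sums of norms. Section 5 contains the two lower bounds that hold in any dimension, and Section 6 relates rank to dimension. Section 7 lists what remains open.

## 2. Preliminaries

### 2.1. *Sets and mappings*

We write $\mathcal R(A)$ and $\mathcal N(A)$ for the range and null-space of a linear mapping. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. All data may be arbitrary real numbers.

We use the standard facts on semialgebraic sets: projection, choice, piecewise smoothness, and the dimension of fibres [3]. A property holds for *generic* data if it holds outside a semialgebraic set with empty interior.

### 2.2. *Symmetric cones*

A *second-order cone* is a set $\mathcal L=\{(p^0,\bar p)\mid\|\bar p\|\le p^0\}$. We count the half-line as one. These cones have rank at most two, and we give them the standard inner product. Put $R(p^0,\bar p):=(p^0,-\bar p)$. For $p,d\in\mathcal L$, the Cauchy–Schwarz inequality gives $0\le\langle p,d\rangle\le2p^0d^0$, and its equality case gives

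$$\langle p,d\rangle=0,\quad p\ne0,\quad d\neq0\quad\Longrightarrow\quad d=(d^0/p^0)Rp. \tag{3}$$

Every other irreducible symmetric cone has rank $\rho\ge3$ and dimension at most $3\rho^2$, by the classification [4]. On these we use the trace inner product. A symmetric cone of rank $r$ thus splits as

$$\mathcal K=\mathcal L_1\times\dots\times\mathcal L_k\times\mathcal K_0,\qquad D_0:=\dim\mathcal K_0, \tag{4}$$

where the $\mathcal L_l$ are its irreducible factors of rank two. Here $2k\le r$ and $k+D_0\le3r^2$. For a product of second-order cones, $k+D_0\le r$. The unit of the Jordan algebra is denoted by $e$.

The next rescaling is familiar for semidefinite cones [6].

**Lemma 2.1:** *Let $p_a,d_a\in\mathcal K$ for $a=1,\dots,N$, with $\langle p_a,d_b\rangle\le\gamma$ for all $a,b$. Without changing these inner products, we can arrange that $\langle e,p_a\rangle\le\langle e,e\rangle$ and $\langle e,d_a\rangle\le N\gamma+1$.*

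**Proof:** Put $v:=\sum_ap_a+\epsilon e$, with $\epsilon>0$ so small that $\langle v,d_b\rangle\le N\gamma+1$ for all $b$. The quadratic representation $Q$ of $v^{-1/2}$ is a self-adjoint automorphism of $\mathcal K$ with $Qv=e$. Replace $p_a$ by $Qp_a$ and $d_a$ by $Q^{-1}d_a$. Then $e-Qp_a\in\mathcal K$ and $\langle e,Q^{-1}d_a\rangle=\langle v,d_a\rangle$. □

### 2.3. *Representations*

As in [19, Section 3.1], the data of (2) must satisfy

$$\mathcal N(A)\cap\mathcal K=\{0\},\qquad b\in A(\operatorname{int}\mathcal K), \tag{5}$$

$$B^*y+A^*\lambda=0\ \Longrightarrow\ (y,\lambda)=0. \tag{6}$$

A *representation* of $h$ is an identity $h=f-\nu$ on all of $\mathbb R^m$, with $f$ and $\nu$ of this form. Its rank and dimension are those of $\mathcal K_f\times\mathcal K_\nu$. Our lower bounds do not use (6), and they allow $\nu=0$ with the trivial cone.

By (5) and conic duality, each $y$ has an *optimal pair* $p,d\in\mathcal K$, meaning that

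$$Ap=b,\qquad B^*y+c+d\in\mathcal R(A^*),\qquad\langle p,d\rangle=0.$$

For such a pair, $Bp\in\partial f(y)$.

A *jet* is a triple $\zeta=(y,z,s)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$. The jet of $f$ at a point of differentiability is $(y,\nabla f(y),f(y))$. Define

$$\Delta(\zeta,\zeta'):=s'-s-\langle z,y'-y\rangle.$$

Two jets of $f$, with optimal pairs $(p,d)$ and $(p',d')$, satisfy the usual slack factorisation [9]:

$$\Delta(\zeta,\zeta')=\langle B^*y'+c,p'-p\rangle=\langle p,d'\rangle. \tag{7}$$

A set has a *$k$-cone description* if it is the projection of a set defined by linear equations and $k$ further constraints, each requiring an affine mapping to take its value in a second-order cone. The description is *homogeneous* if it has no constant terms. A constraint $\|z\|^2\le4\beta t$ with $\beta,t\ge0$ uses one cone [2].

**Lemma 2.2:** *Let $E$ have a $k$-cone description, and let $F(x):=\inf\{t\mid(x,t)\in E\}$ be finite everywhere.*

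(i) *Up to an affine term, $F$ has the form (2), with $\mathcal K$ a product of at most $k$ second-order cones and $b\in A(\operatorname{int}\mathcal K)$. If the description is homogeneous, the feasible set is bounded.*

(ii) *The epigraph of $F$ has a $(k+1)$-cone description.*

**Proof:** Replace the product of the cones by the smallest face that contains all feasible values of the constraint mapping. This face $\mathcal K$ is isomorphic to a product of at most $k$ second-order cones. Every $x$ is feasible, so the linear equations can be eliminated without restricting $x$. Up to an affine term, we obtain

$$F(x)=\inf_v\{\langle q,v\rangle\mid M_1x+M_2v+o\in\mathcal K\}.$$

This program is strictly feasible for some $x$ and feasible for all $x$. Taking convex combinations shows that it is strictly feasible for all $x$. By conic duality its value is

$$\max\{-\langle M_1x+o,p\rangle\mid p\in\mathcal K,\ M_2^*p=q\}.$$

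In the homogeneous case $o=0$, so strict feasibility at $x=0$ gives some $M_2v_0\in\operatorname{int}\mathcal K$. As $\langle M_2v_0,p\rangle$ is constant on the feasible set, that set is bounded. Passing to the smallest face that contains the feasible set proves (i). Dualising once more gives a minimum that is attained, which proves (ii). □

## 3. Counting cones

### 3.1. *Sharp lifts*

Differences of convex functions are stable under composition [12]. We need a form of this fact in which the numbers of cones add up, as the sizes do for the networks in [14]. Exact penalisation provides one.

**Definition 3.1:** Let $X\subset\mathbb R^m$ be non-empty and $g:X\to\mathbb R^N$. A set $E\subset\mathbb R^m\times\mathbb R^N\times\mathbb R$ is a *sharp lift* of $g$ if there are $\phi:X\to\mathbb R$ and $L>0$ such that, for every $x\in X$, we have $(x,g(x),\phi(x))\in E$ and

$$\|u-g(x)\|\le t-\phi(x)+L\|x'-x\|\qquad\text{for all }(x',u,t)\in E. \tag{8}$$

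The *cost* of $g$ is the least $k$ for which some sharp lift has a $k$-cone description.

Restricting $X$ does not increase the cost. Applying (8) to two points of $X$ in both orders shows that $g$ and $\phi$ are Lipschitz.

**Lemma 3.2:**

(i) *Affine mappings have cost zero. The cost of a pair $(g_1,g_2)$, or of a composition $g_2\circ g_1$, is at most the sum of the two costs.*

(ii) *Let $F$ be convex, with a $k$-cone description of its epigraph. If $F$ has a subgradient of norm at most $L$ at each point of $X$, then $F|_X$ has cost at most $k$.*

(iii) *If $X$ lies in the unit sphere and $g$ has cost $k$, then the positively homogeneous extension of $g$ to $\mathbb R_+X$ has a sharp lift with a homogeneous $(k+2)$-cone description.*

(iv) *A real-valued $g$ of cost $k$ has an extension to $\mathbb R^m$ of cost at most $2k+4$.*

**Proof:** (i) For an affine mapping, take its graph with $t=0$. For a pair, put $t=t_1+t_2$. For a composition, require $(x',v,t_1)\in E_1$, $(v,u,t_2)\in E_2$ and $t=L_2t_1+t_2$. Inequality (8) follows by substituting the inequality for $g_1$ into that for $g_2$.

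(ii) Take $E=\{(x',u,u)\mid u\ge F(x')\}$ and $\phi=F$. On $E$ we have $u-F(x)\ge-L\|x'-x\|$, which gives (8) with the constant $2L$.

(iii) Multiply the constant terms in the description of $E$ by a new variable $s'\ge0$. A solution with $s'>0$ satisfies $(x',u,t)/s'\in E$, and a solution with $s'=0$ is a recession direction of $E$. In both cases (8) yields

$$\|u-s'g(x)\|\le t-s'\phi(x)+L\|x'-s'x\|\qquad(x\in X).$$

The quantities $x$, $g(x)$ and $\phi(x)$ are bounded. Replacing $s'$ by any $s\ge0$ therefore changes each term by at most a constant times $|s-s'|$. We have obtained a sharp lift of $(sx,s)\mapsto sg(x)$. Compose it with $x\mapsto(x,\|x\|)$, which takes one homogeneous constraint by (ii).

(iv) For $\theta\in\{0,1\}$, define

$$F_\theta(x):=\inf\{t+\theta u+L\|x'-x\|\mid(x',u,t)\in E\}. \tag{9}$$

By (8), $F_\theta=\phi+\theta g$ on $X$. Both functions are thus finite, convex and $L$-Lipschitz, and $F_1-F_0$ extends $g$. Each has cost at most $k+2$ by Lemma 2.2 and (ii). □

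**Lemma 3.3:** *If $H:\mathbb R^{m+1}\to\mathbb R$ is positively homogeneous and has cost $k$, then $H(\cdot,1)$ has a representation of rank at most $4k+16$ on a product of second-order cones.*

**Proof:** Apply Lemma 3.2(iii) to the restriction of $H$ to the sphere. Then (9) gives $H=F_1-F_0$, where Lemma 2.2(i) applies to each $F_\theta$ with a homogeneous $(k+3)$-cone description. Set

$$f(y):=F_1(y,1)+\|y\|,\qquad\nu(y):=F_0(y,1)+\|y\|.$$

Each added norm uses one more cone, with a variable $p_*$ subject to $p_*^0=1$. Multiplication by $p_*^0$ absorbs the affine term of Lemma 2.2. The feasible sets are bounded and meet the interiors of their cones, which is (5).

Delete redundant equations, so that $A^*$ is injective. If $B^*y+A^*\lambda=0$, then $\langle y,Bp\rangle$ is constant on the feasible set. Varying $\bar p_*$ shows that $y=0$, and (6) follows. □

### 3.2. *Polynomials*

The next lemma is where large cones are used: the number of cones does not depend on the degree. The recursion $u_i=\xi\otimes u_{i-1}$ in its proof is a standard device of realisation theory; cf. [13].

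**Lemma 3.4:** *Let $X\subset\mathbb R^j\times\mathbb R^N$ be compact, and let $\Phi(\xi,x)$ be a polynomial that is affine in $x$. There are extended-valued convex functions $G_\pm$, smooth near $X$, with $G_+-G_-=\Phi$ near $X$, whose epigraphs have $(j+4)$-cone descriptions. In particular, $\Phi|_X$ has cost at most $2j+8$.*

**Proof:** Fix a simplex $\mathcal S\subset\{(\xi,s)\in\mathbb R^{j+1}\mid2\|\xi\|+|s|<1\}$ with the origin in its interior. After rescaling $\xi$, we may assume that $(\xi,\|\xi\|^2)\in\operatorname{int}\mathcal S$ on $X$. Write

$$\Phi(\xi,x)=2\sum_{i=0}^q\langle c_i(x),\xi^{\otimes i}\rangle$$

with affine $c_i$. For $u=(u_1,\dots,u_q)$, where $u_i\in(\mathbb R^j)^{\otimes i}$, and with $u_0:=1$, put

$$\Psi(\xi,s;u):=\sum_{i=1}^q\Big(\|u_i\|^2-2\langle u_i,\xi\otimes u_{i-1}\rangle+s\|u_{i-1}\|^2\Big).$$

The part of $\Psi$ that is quadratic in $u$ is at least $(1-2\|\xi\|-|s|)\|u\|^2$, so it is positive definite on $\mathcal S$. Define

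$$F_\pm(\xi,s,x):=\max_u\Big\{\pm\sum_{i=0}^q\langle c_i(x),u_i\rangle-\Psi(\xi,s;u)\Big\}\qquad\text{for }(\xi,s)\in\mathcal S,$$

and $F_\pm:=\infty$ otherwise. These functions are convex, since the maximand is affine in $(\xi,s,x)$. On their domain they are rational without poles.

For $s=\|\xi\|^2$, substitute $u_i=\xi^{\otimes i}+v_i$, with $v_0=0$. Then $\Psi=\sum_i\|v_i-\xi\otimes v_{i-1}\|^2$, which is even in $v$. Hence

$$F_+(\xi,\|\xi\|^2,x)-F_-(\xi,\|\xi\|^2,x)=\Phi(\xi,x).$$

Next we count cones. Let $\beta_0,\dots,\beta_{j+1}$ be the barycentric coordinates of $(\xi,s)$ in $\mathcal S$. Write the quadratic part of $\Psi$ at the $l$th vertex as $\|M_lu\|^2$. The maximand is then $\gamma+\langle z,u\rangle-\sum_l\beta_l\|M_lu\|^2$, with $\gamma$ and $z$ affine in $(\xi,s,x)$. Moreover,

$$\max_u\Big\{\langle z,u\rangle-\sum_l\beta_l\|M_lu\|^2\Big\}=\min\Big\{\sum_lt_l\ \Big|\ \sum_lM_l^*z_l=z,\ \ \|z_l\|^2\le4\beta_lt_l,\ \ t_l\ge0\Big\}.$$

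Indeed, feasibility implies $\langle z_l,M_lu\rangle-\beta_l\|M_lu\|^2\le t_l$. Equality is reached with $z_l=2\beta_lM_lu$ and $t_l=\beta_l\|M_lu\|^2$ at the maximiser $u$. The epigraph of $F_\pm$ is thus described by $j+2$ cones and one half-line.

Finally, choose $L$ larger than $|\partial_sF_\pm(\xi,\|\xi\|^2,x)|$ on $X$, and set

$$G_\pm(\xi,x):=\min_{s\ge\|\xi\|^2}\big(F_\pm(\xi,s,x)+Ls\big).$$

This takes one more cone. By convexity, the minimum near $X$ is attained at $s=\|\xi\|^2$. The bound on the cost follows from Lemma 3.2. □

### 3.3. *Simple roots*

A convex function with a kink turns an approximation of the position of the kink into its exact value. We use this to solve polynomial equations.

**Lemma 3.5:** *Let $X\subset\mathbb R^m$ be compact and $g:X\to\mathbb R$ continuous. Suppose that a polynomial $\Phi(x,u)$ satisfies $\Phi(x,g(x))=0$ and $\partial_u\Phi(x,g(x))\ne0$ on $X$. Then $g$ has cost $O(m)$.*

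**Proof:** Apply Lemma 3.4 to $\Phi$ on the graph of $g$, with $j=m+1$. Let $4\kappa>0$ be the minimum of $|\partial_u\Phi|$ on this graph. By the Weierstrass theorem there is a polynomial $\pi$ with

$$\big|\pi(x)-g(x)-\tfrac12\partial_u(G_++G_-)(x,g(x))\big|\le\kappa\qquad(x\in X).$$

Consider the convex function

$$\Theta(x,v,u):=\max\{G_+(x,u),G_-(x,u)\}+\tfrac12(u-v)^2.$$

At $(x,\pi(x),g(x))$ both terms of the maximum are active, and each gives a subgradient of $\Theta$. These subgradients are bounded on $X$. Their $u$-components are within $\kappa$ of $\pm\frac12\partial_u\Phi$, so one is at least $\kappa$ and the other at most $-\kappa$. Therefore, for some $L$,

$$\Theta(x',v,u)\ge\Theta(x,\pi(x),g(x))+\kappa|u-g(x)|-L\|(x',v)-(x,\pi(x))\|.$$

The epigraph of $\Theta/\kappa$ is thus a sharp lift of $(x,\pi(x))\mapsto g(x)$, and it takes $O(m)$ cones. Compose it with $x\mapsto(x,\pi(x))$, which has cost $O(m)$ by Lemma 3.4. □

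**Corollary 3.6:** *Let $U_1,\dots,U_N\subset\mathbb R^m$ be disjoint compact sets. For each $i$, let $g_i$ be an affine function plus a signed sum of norms $\|W_{il}x\|$, with linear $W_{il}$ vanishing nowhere on $U_i$. Then some function on $\mathbb R^m$ of cost $O(m)$ equals $g_i$ on $U_i$ for every $i$.*

**Proof:** The *label* $\ell$, equal to $i$ on $U_i$, is a simple root of $\prod_i(u-i)$. It therefore has cost $O(m)$.

By treating the negative terms separately, we may assume that $g_i=\alpha_i+\sum_l\|W_{il}\cdot\|$ with $\alpha_i$ affine. Form the product over all choices of signs

$$\Phi_i(x,u):=\prod_{\varepsilon}\Big(u-\alpha_i(x)-\sum_l\varepsilon_l\|W_{il}x\|\Big).$$

It is even in each norm, and hence a polynomial. On $U_i$, its root $g_i$ is strictly larger than all its other roots. Lagrange interpolation gives a polynomial $\Phi$ with $\Phi(x,i,u)=\Phi_i(x,u)$ for all $i$. Apply Lemma 3.5 on the graph of $\ell$, and then Lemma 3.2(i) and (iv). □

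## 4. Sums of norms

### 4.1. *The idea*

Corollary 3.6 handles a sum of norms away from its singularities. We reach that situation by moving the argument off the singular set, one dimension at a time. A label identifies the nearby piece of the singular set, so one step treats all pieces of the same dimension.

We work in $\mathbb R^{m+1}$, with

$$H(x)=H_0(x)+\sum_i\pm\|W_ix\|. \tag{10}$$

Here the $W_i\ne0$ are linear, and $H_0$ is a difference of two maxima of finitely many linear functions. Choose finitely many hyperplanes through the origin, including the coordinate hyperplanes. We require that each $\mathcal N(W_i)$ be an intersection of some of them, and that $H_0$ be linear on each closed cone of the fan $\Sigma$ that they cut out.

For $\sigma\in\Sigma$, let $\Pi_\sigma$ be the orthogonal projection onto $\operatorname{span}\sigma$. The *open star* of $\sigma$ consists of the points that lie strictly on the same side as $\operatorname{ri}\sigma$ of every chosen hyperplane not containing $\sigma$. Any cone of $\Sigma$ that meets the star contains $\sigma$, and the star meets $\operatorname{span}\sigma$ in $\operatorname{ri}\sigma$. Each $W_i$ vanishes either on all of $\sigma$ or nowhere on its star.

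Let $\lambda_\sigma$ be the linear function on $\operatorname{span}\sigma$ that agrees with $H_0$ on $\sigma$, and put

$$G_\sigma(x):=\lambda_\sigma(\Pi_\sigma x)+\sum_{i:\ W_i|_\sigma\ne0}\pm\|W_ix\|,$$

with the signs of (10). Then $H=G_\sigma$ on $\sigma$. Two points of the star that differ by an element of $\operatorname{span}\sigma$ lie in a common cone containing $\sigma$. Consequently

$$(H-G_\sigma)(x)=(H-G_\sigma)(x')\quad\text{for }x,x'\text{ in the star with }x-x'\in\operatorname{span}\sigma. \tag{11}$$

### 4.2. *The construction*

Call a closed, not necessarily convex, cone *$j$-clear* if it meets the cones of $\Sigma$ of dimension less than $j$ only at the origin.

**Lemma 4.1:** *Let $\mathcal C$ be $j$-clear, $1\le j\le m+1$. There are a $(j+1)$-clear cone $\mathcal C'$ and mappings $T:\mathcal C\to\mathcal C'$ and $G:\mathbb R^{m+1}\to\mathbb R$, both of cost $O(m)$, such that*

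$$H=H\circ T+G-G\circ T\qquad\text{on }\mathcal C. \tag{12}$$

**Proof:** Let $X$ be the intersection of $\mathcal C$ with the unit sphere. Below, $\sigma$ ranges over the $j$-dimensional cones that meet $X$. If there are none, take $\mathcal C'=\mathcal C$, the identity for $T$, and $G=0$.

The sets $X\cap\sigma\subset\operatorname{ri}\sigma$ are compact and disjoint. Choose disjoint compact neighbourhoods $N_\sigma$ of them in the sphere, each within the corresponding open star. For $\eta>0$, put

$$U_\sigma:=\{x\in X\cap N_\sigma\mid\|x-\Pi_\sigma x\|\le\eta\},\qquad Y_\sigma:=\{\Pi_\sigma x+v\mid x\in U_\sigma,\ v\perp\sigma,\ \|v\|=\eta\}.$$

As $\eta\searrow0$, the compact sets $U_\sigma$ decrease to $X\cap\sigma$. Fix $\eta$ so small that $U_\sigma$ lies in the interior of $N_\sigma$ relative to the sphere, and $Y_\sigma\subset(0,\infty)N_\sigma$. Define

$$T(x):=x-\big(1-\|x-\Pi_\sigma x\|/\eta\big)_+\Pi_\sigma x\qquad(x\in X\cap N_\sigma),$$

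and $T(x):=x$ on the rest of $X$.

Outside the sets $U_\sigma$ we have $T(x)=x$. For $x\in U_\sigma$, put $\theta:=\|x-\Pi_\sigma x\|/\eta$. Then $T(x)=0$ if $\theta=0$, and $T(x)\in\theta Y_\sigma$ otherwise. Thus $T(X)$ lies in the closed cone $\mathcal C'$ formed by the origin and the rays through the compact set

$$\bigcup_\sigma Y_\sigma\ \cup\ \operatorname{cl}\Big(X\setminus\bigcup_\sigma U_\sigma\Big).$$

This set meets no cone of dimension at most $j$. Indeed, $Y_\sigma$ lies in the star of $\sigma$ but outside its span, and $U_\sigma$ is a neighbourhood of $X\cap\sigma$ in $X$. Hence $\mathcal C'$ is $(j+1)$-clear.

To bound the cost of $T$, take two functions of cost $O(m)$ from Corollary 3.6. The first is a label $\ell$ that takes a different constant value on each $N_\sigma$. The second, $\chi$, equals one on the sets $U_\sigma$ and zero on the part of the sphere outside the interiors of the $N_\sigma$. Let $\Pi(\cdot)$ be a univariate matrix polynomial whose value at the label of $\sigma$ is $\Pi_\sigma$. With $q(x):=\Pi(\ell(x))x$, we have

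$$T(x)=x-\chi(x)\big(1-\|x-q(x)\|/\eta\big)_+q(x)\qquad(x\in X).$$

Given $\ell$, each coordinate of $q$ has cost $O(1)$ by Lemma 3.4, because it is linear in $x$. The norm, the positive part, and each coordinate of the final product also have cost $O(1)$. So $T$ has cost $O(m)$.

Corollary 3.6 further gives a function $G$ on the sphere, of cost $O(m)$, that equals $G_\sigma$ on each $N_\sigma$. Extend $T$ and $G$ by positive homogeneity, using Lemma 3.2(iii). It suffices to check (12) for $x\in U_\sigma$. If $\theta>0$, it follows from (11). If $\theta=0$, then $x\in\sigma$ and $T(x)=0$, and it reads $H(x)=G_\sigma(x)$. □

**Theorem 4.2:** *The following functions on $\mathbb R^m$ have representations on products of second-order cones, with the stated ranks.*

(i) *Every Weber function (1): rank $O(m)$.*

(ii) *Every function $h_0(y)+\sum_i\pm\|W_iy+c_i\|$, where the sum is finite and $h_0$ is continuous and piecewise affine with finitely many pieces: rank $O(m^2)$.*

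**Proof:** (ii) Write $h_0$ as a difference of two maxima of affine functions. Homogenising all affine expressions presents the function as $H(\cdot,1)$, with $H$ as in (10). The whole space is $1$-clear, and the only $(m+2)$-clear cone is $\{0\}$. By (12), the cost of $H$ on $\mathcal C$ exceeds its cost on $\mathcal C'$ by at most $O(m)$. After $m+1$ steps we find that $H$ has cost $O(m^2)$. Now apply Lemma 3.3.

(i) Here $H(y,t)=\sum_iw_i\|y-ta_i\|$, and each null-space is a line. One application of Lemma 4.1 leads to a $2$-clear cone, on which the norms vanish only at the origin. There $H$ has cost $O(m)$, by Corollary 3.6 and Lemma 3.2(iii). Lemma 3.3 again finishes the proof. □

**Example 4.3** Apply (ii) to the support function of a polytope $P\subset\mathbb R^m$, and pass to recession functions. We get $P+Q=Q'$ for two compact convex sets $Q$ and $Q'$ with $O(m^2)$-cone descriptions. The number of cones does not depend on the number of vertices or facets of $P$.

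## 5. Lower bounds on the rank

### 5.1. *A symmetry of second-order cones*

Suppose that the ratio $d^0/p^0$ in (3) is the same at two points. The corresponding factor then contributes the same amount to $\Delta(\zeta,\zeta')$ and to $\Delta(\zeta',\zeta)$, whatever its dimension. Any asymmetry must be supplied by the other factors. We first show that factors of bounded dimension can rarely supply it.

Fix an integer $D_0\ge0$. Call a tuple of jets $(\zeta_1,\dots,\zeta_J)$ *$D_0$-special* if there are symmetric cones $\mathcal K_\pm$ of total dimension at most $D_0$, and elements $P_a,S_a\in\mathcal K_+\times\mathcal K_-$ with $\langle P_a,S_a\rangle=0$, such that

$$\Delta(\zeta_a,\zeta_b)-[P_a,S_b]\quad\text{is symmetric in }a,b.$$

Here $[P,S]:=\langle P_+,S_+\rangle-\langle P_-,S_-\rangle$.

**Lemma 5.1:** *The $D_0$-special tuples form a semialgebraic set of dimension at most $mJ+N_0$, where $N_0:=\binom{m+D_0+2}{2}$.*

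**Proof:** There are finitely many choices of $\mathcal K_\pm$ up to isomorphism, so we fix one. Semialgebraicity is then clear. To a jet $\zeta=(y,z,s)$ and a pair $(P,S)$, attach the vector $(\xi,\eta)$ given by

$$\xi:=(1,\ y,\ P_+,\ P_-),\qquad\eta:=(2s-\langle z,y\rangle,\ z,\ -S_+,\ S_-).$$

Direct expansion gives

$$\langle\xi,\eta'\rangle-\langle\xi',\eta\rangle=\Delta(\zeta,\zeta')-\Delta(\zeta',\zeta)-[P,S']+[P',S]. \tag{13}$$

The left side is the standard symplectic form. The vectors of a special tuple are therefore contained in a common Lagrangian subspace $\mathcal V$. The Lagrangian subspaces form a semialgebraic family of dimension at most $N_0$.

Let $\Lambda_{\mathcal V}$ be the set of jets for which some $P,S\in\mathcal K_+\times\mathcal K_-$ with $\langle P,S\rangle=0$ give a vector in $\mathcal V$. It remains to show that $\dim\Lambda_{\mathcal V}\le m$.

Choose a smooth manifold of maximal dimension in $\Lambda_{\mathcal V}$, on which $P$ and $S$ are selected smoothly. For fixed $\zeta$, each of the four functions

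$$\zeta'\mapsto\langle P_\pm(\zeta),S_\pm(\zeta')\rangle,\qquad\zeta'\mapsto\langle P_\pm(\zeta'),S_\pm(\zeta)\rangle$$

is non-negative and vanishes at $\zeta'=\zeta$. Its derivative there is zero. Since (13) vanishes identically on the manifold, differentiating it at $\zeta'=\zeta$ gives $\mathrm ds=\langle z,\mathrm dy\rangle$. Exterior differentiation gives $\sum_i\mathrm dz_i\wedge\mathrm dy_i=0$. Each tangent space thus projects injectively onto an isotropic subspace of the $(y,z)$-space $\mathbb R^{2m}$, and so has dimension at most $m$. □

### 5.2. *The diff-convex case*

**Theorem 5.2:** *Let $m\ge2$ and $n\ge Cm^5$. For generic sites and weights, every representation of (1), on any symmetric cone, has rank at least $2m$.*

**Proof:** Take $D_0=12m^2$ in Lemma 5.1, and put $J:=N_0+1=O(m^4)$. We assume that $n>(2m+1)J$.

We first claim that generic sites have the following property. For all distinct points $y_1,\dots,y_J$ other than the sites, the linear mapping

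$$w\mapsto\big(\nabla h(y_l),h(y_l)\big)_{l=1}^J \tag{14}$$

is surjective. If it is not, then for some $(\alpha,\beta)\ne0$ every site is a zero of

$$\psi(a):=\sum_{l=1}^J\Big(\alpha_l\|y_l-a\|+\frac{\langle\beta_l,y_l-a\rangle}{\|y_l-a\|}\Big).$$

This function is analytic on the connected set $\mathbb R^m\setminus\{y_1,\dots,y_J\}$, and it is not identically zero. Indeed, it has no limit at $y_l$ if $\beta_l\ne0$, and it has a conical singularity there if $\beta_l=0\ne\alpha_l$. Its zero set therefore has dimension at most $m-1$. The exceptional tuples of sites thus form a set of dimension at most $(2m+1)J+n(m-1)<nm$, which proves the claim.

Fix sites with this property. The mapping from $(w,y_1,\dots,y_J)$ to the tuple of jets of $h$ has fibres of dimension $n-(m+1)J$, by (14). By Lemma 5.1, the preimage of the special tuples has dimension at most

$$mJ+N_0+n-(m+1)J=n-1.$$

For generic weights, therefore, no $J$ jets of $h$ at distinct points are $12m^2$-special.

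Suppose that such an $h$ has a representation $f-\nu$ of rank less than $2m$. In the splitting (4) of its cone, $k<m$ and $\dim\mathcal K_0\le12m^2$. The points at which both $f$ and $\nu$ are differentiable form a semialgebraic set of dimension $m$. Select optimal pairs semialgebraically on this set. By (3), we can also select numbers $\kappa_l(y)\in[0,1]$ such that

$$(1-\kappa_l)d_l=\kappa_lRp_l\qquad(l=1,\dots,k).$$

Since $k<m$, the semialgebraic mapping $y\mapsto\kappa(y)\in\mathbb R^k$ has an infinite fibre.

On that fibre, $\langle p_l(y),d_l(y')\rangle$ is symmetric in $y$ and $y'$. It vanishes if $\kappa_l=1$, and otherwise equals $\frac{\kappa_l}{1-\kappa_l}\langle p_l(y),Rp_l(y')\rangle$. Subtract (7) for $\nu$ from (7) for $f$, and let $\mathcal K_+$ and $\mathcal K_-$ be the parts of $\mathcal K_0$ belonging to $f$ and $\nu$. Any $J$ jets of $h$ over the fibre are then special, which is a contradiction. □

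### 5.3. *The convex case*

Without subtraction, every factor contributes a non-negative amount to (7). It then suffices that the ratios $d^0/p^0$ be nearly equal, and this can be forced for any bounded number of factors.

**Theorem 5.3:**

(i) *For every $r$ there is a Weber function on $\mathbb R$ with positive weights that is not of the form (2), subject to (5), on any symmetric cone of rank at most $r$.*

(ii) *For infinitely many $n$ there is such a function with $n$ sites for which every form (2), subject to (5), on a product of second-order cones has rank at least $\log n/(C\log\log n)$.*

**Proof:** In this proof the half-lines are counted among the factors $\mathcal L_l$, so that $\mathcal K_0$ contains only factors of rank at least three. Put $D_0=3r^2$ for (i) and $D_0=0$ for (ii). Let $J:=N_0+1$, with $m=1$ in Lemma 5.1.

*The initial jets.* Let $\mathcal M$ be the set of $J\times J$ matrices $K+(\langle P_a,S_b\rangle)_{a,b}$, where $K$ is symmetric with non-negative entries, and all $P_a,S_b$ belong to one symmetric cone of dimension at most $D_0$. This set is invariant under positive scaling. It is also closed. Along a convergent sequence both summands are bounded, so by Lemma 2.1 the vectors may be taken bounded as well.

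If $(\Delta(\zeta_a,\zeta_b))_{a,b}\in\mathcal M$, the zero diagonal forces $\langle P_a,S_a\rangle=0$, and the tuple is $D_0$-special. Such tuples have dimension at most $J+N_0<3J$. By perturbing jets of a parabola, we therefore find $2J$ jets $\zeta_a=(y_a,z_a,s_a)$ and a number $\delta\in(0,1/4)$ with two properties:

- $2\delta\le\Delta(\zeta_a,\zeta_b)\le1/2$ whenever $a\ne b$;
- every $J\times J$ principal submatrix of $(\Delta(\zeta_a,\zeta_b))_{a,b}$ has distance greater than $3\delta$ from $\mathcal M$, in the entrywise maximum norm.

*The function.* Define mappings of jets by

$$\Gamma_a(y,z,s):=(y_a+\epsilon y,\ z_a+\epsilon z,\ s_a+\epsilon z_ay+\epsilon^2s).$$

They satisfy $\Delta(\Gamma_a\zeta,\Gamma_a\zeta')=\epsilon^2\Delta(\zeta,\zeta')$. Take a ball about the origin that contains every $\zeta_a$ in its interior. Fix $\epsilon\in(0,1)$ so small that each $\Gamma_a$ maps the ball into itself, and that $|\Delta(\Gamma_a\zeta,\Gamma_b\zeta')-\Delta(\zeta_a,\zeta_b)|\le\delta$ for $\zeta,\zeta'$ in the ball.

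For each of the $N:=(2J)^q$ words $\omega\in\{1,\dots,2J\}^q$, let $\zeta_\omega:=\Gamma_{\omega_1}\cdots\Gamma_{\omega_q}(0)$. If $\omega$ and $\omega'$ share a prefix of length $t$, followed by letters $a\ne b$, then

$$\big|\epsilon^{-2t}\Delta(\zeta_\omega,\zeta_{\omega'})-\Delta(\zeta_a,\zeta_b)\big|\le\delta. \tag{15}$$

In particular, $0<\Delta(\zeta_\omega,\zeta_{\omega'})\le\epsilon^{2t}$. The function $\max_\omega\big(s_\omega+z_\omega(y-y_\omega)\big)$ therefore has $N$ affine pieces, and its jet at $y_\omega$ is $\zeta_\omega$. It differs by an affine function from a Weber function $f$ with $N-1$ sites and positive weights. An affine term does not affect $\Delta$.

*A colouring.* Suppose that $f$ has the form (2) with rank at most $r$, and that in case (ii) the cone is a product of second-order cones. By (7), $\Delta(\zeta_\omega,\zeta_{\omega'})=\langle p_\omega,d_{\omega'}\rangle$. By Lemma 2.1 we may assume that $p^0_\omega\le1$ and $d^0_\omega\le2N$ in each factor $\mathcal L_l$.

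Put $\vartheta:=\delta\epsilon^{2q}/(4rN)$. In each such factor, give a word one colour if $p^0_\omega<\vartheta$, and a second colour if $p^0_\omega\ge\vartheta>d^0_\omega$. Colour the remaining words by the integer $\lfloor\log_{1+\delta}(d^0_\omega/p^0_\omega)\rfloor$. These ratios lie in $[\vartheta,2N/\vartheta]$. Taking all factors together, there are thus at most $(C_1(q+\log r))^r$ colours, where $C_1$ depends only on $J$, $\delta$ and $\epsilon$.

Suppose that $J$ words of one colour share a prefix of length $t$ and have distinct next letters. Consider their matrix $\big(\epsilon^{-2t}\Delta(\zeta_\omega,\zeta_{\omega'})\big)$, whose entries are at most one. The factors with one of the first two colours contribute at most $r\cdot4N\vartheta\epsilon^{-2t}\le\delta$ to each entry. In any other factor $\mathcal L_l$, (3) gives

$$\langle p_\omega,d_{\omega'}\rangle=(d^0_{\omega'}/p^0_{\omega'})\langle p_\omega,Rp_{\omega'}\rangle.$$

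Rounding the ratios down to their common power of $1+\delta$ makes these contributions symmetric, and changes each entry by at most $\delta$ in total. The matrix is therefore within $2\delta$ of $\mathcal M$. Together with (15), this contradicts the choice of the initial jets.

Within one colour, each prefix can thus be continued by fewer than $J$ letters. A colour contains at most $J^q$ words, and so

$$2^q\le\big(C_1(q+\log r)\big)^r.$$

For fixed $r$ this fails when $q$ is large, which proves (i). In case (ii), $J=4$, the constant $C_1$ is absolute, and $n=8^q-1$. The inequality then gives $r\ge q/(C\log q)$ for $q\ge2$. □

**Remark 5.1:** Theorem 5.3 holds in every $\mathbb R^m$: place the sites on a coordinate axis, and restrict (2) to that axis. By Theorem 4.2, the same functions have diff-convex representations of rank $O(m)$.

## 6. Rank and dimension

The last bound compares algebraic degrees. Fawzi and Safey El Din [7] used this approach for semidefinite lifts, and the exponential degree of sums of distances is well known [16]. To make the estimate depend only weakly on the dimensions of the second-order cones, we eliminate their variables by linear algebra, as is done for systems of few quadrics in [11].

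**Lemma 6.1:** *Let $h$ have a representation of dimension $D\ge2$, with its cone split as in (4). Then a non-zero polynomial of degree at most $D^{C(k+D_0)}$ vanishes on the graph of $h$.*

**Proof:** Combine the data of $f$ and $\nu$, so that $p=(p_f,p_\nu)$ and $B^*y+c=(B_f^*y+c_f,\ B_\nu^*y+c_\nu)$. For $\mu>0$, let $p(y)$ maximise $\langle B^*y+c,p\rangle+\mu\log\det p$ over the feasible points in $\operatorname{int}\mathcal K$. Put

$$h_\mu(y):=\langle B_f^*y+c_f,p_f(y)\rangle-\langle B_\nu^*y+c_\nu,p_\nu(y)\rangle.$$

This function is analytic by the implicit function theorem. It tends to $h$ pointwise as $\mu\searrow0$, because both duality gaps tend to zero.

Let $P$ be the component of $p$ in $\mathcal K_0$. The maximiser is characterised by the existence of $t\in\mathbb R^k$, $S$ and $v$ such that

$$\begin{gathered}Ap=b,\qquad B^*y+c+(t_1Rp_1,\dots,t_kRp_k,S)\in\mathcal R(A^*),\\ t_l>0,\quad p_l^0>0,\quad t_l\big((p_l^0)^2-\|\bar p_l\|^2\big)=2\mu,\qquad P=v\circ v,\quad P\circ S=\mu e.\end{gathered} \tag{16}$$

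We eliminate $\bar p=(\bar p_1,\dots,\bar p_k)$. When $Ap=b$ is solvable for $\bar p$, its solutions are $\bar p=\alpha+Zu$, where $\alpha$ is affine in $(p^0,P)$ and $Z$ is a fixed injective matrix. Let $\Theta$ multiply the $l$th block by $t_l$, and let $\bar c(y)$ be the $\bar p$-part of $B^*y+c$. The second condition in (16) implies

$$Z^*\Theta Zu=Z^*(\bar c(y)-\Theta\alpha).$$

The matrix on the left is positive definite. By Cramer's rule, $\bar p$ is a rational function of $(y,p^0,t,P)$ of degree $O(D)$, with a common positive denominator.

Substitute this function into all of (16) and into the definition of $h_\mu$. The graph of $h_\mu$ is then defined by polynomials of degree $O(D)$, with one block of $2k+3D_0$ existentially quantified variables. Eliminating one block of $\kappa$ variables from a formula of degree $\delta\ge2$ yields a quantifier-free formula of degree $\delta^{O(\kappa)}$ [1, Theorem 14.16].

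The graph has empty interior, so at each of its points one of the non-zero polynomials of the resulting formula vanishes. One of them vanishes on the graph over an open set of $y$, and hence, by analyticity, on the whole graph. Its degree is at most $D^{C(k+D_0)}$, independently of $\mu$. Normalise its coefficient vector to unit length, and take a convergent subsequence as $\mu\searrow0$. □

**Theorem 6.2:** *Let $m\ge2$. Every representation of a Weber function (1) with rank $r$ and dimension $D$ satisfies*

$$n\le Cr^2\log D.$$

*If the cone is a product of second-order cones, then $n\le Cr\log D$.*

**Proof:** The polynomials $\|y-a_i\|^2$ are irreducible over $\mathbb R$ and pairwise non-proportional, so they are independent modulo squares in $\mathbb R(y)$. Their square roots are therefore linearly independent over $\mathbb R(y)$, and every change of their signs is a field automorphism. As all weights are non-zero, $h$ has $2^n$ distinct conjugates. A non-zero polynomial vanishing on its graph thus has degree at least $2^n$.

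Lemma 6.1 now gives $n\le C(k+D_0)\log D$. The two claims follow from the bounds on $k+D_0$ stated after (4). □

In particular, for $m\ge2$ any representation as in Theorem 4.2(i) has dimension $2^{\Omega(n/m)}$.

## 7. Concluding remarks

For generic Weber functions with $m\ge2$ and $n\ge Cm^5$, the least value of the parameter $r$ in the bounds of [19] is $\Theta(m)$. For second-order cone representations of polynomial dimension, it lies between a constant multiple of $n/\log n$ and the usual $2n$. Three matters are left open.

(i) The conditioning constant $M$ of [19], and the set of semi-critical points, depend on the representation. Our construction controls neither.

(ii) We do not know whether rank $o(n)$ can be reached in polynomial dimension for fixed $m\ge2$. The lower bounds also say nothing about approximate representations.

(iii) For the larger class of Theorem 4.2(ii), the worst case lies between $2m$ and $O(m^2)$ when $m\ge2$. The multi-source Weber objective, whose kinks lie on curved hypersurfaces, is not covered by that theorem.

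## References

[1] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, 2006.

[2] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[5] H. Fawzi, *On representing the positive semidefinite cone using the second-order cone*, Mathematical Programming **175** (2019), 109–118.

[6] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson and R. R. Thomas, *Positive semidefinite rank*, Mathematical Programming **153** (2015), 133–177.

[7] H. Fawzi and M. Safey El Din, *A lower bound on the positive semidefinite rank of convex bodies*, SIAM Journal on Applied Algebra and Geometry **2** (2018), 126–139.

[8] S. Fiorini, T. Rothvoß and H. R. Tiwary, *Extended formulations for polygons*, Discrete & Computational Geometry **48** (2012), 658–668.

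[9] J. Gouveia, P. A. Parrilo and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Mathematics of Operations Research **38** (2013), 248–264.

[10] J. Gouveia, R. Z. Robinson and R. R. Thomas, *Worst-case results for positive semidefinite rank*, Mathematical Programming **153** (2015), 201–212.

[11] D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: sampling in real algebraic sets*, Computational Complexity **14** (2005), 20–52.

[12] P. Hartman, *On functions representable as a difference of convex functions*, Pacific Journal of Mathematics **9** (1959), 707–713.

[13] J. W. Helton, S. A. McCullough and V. Vinnikov, *Noncommutative convexity arises from linear matrix inequalities*, Journal of Functional Analysis **240** (2006), 105–191.

[14] C. Hertrich and G. Loho, *Neural networks and (virtual) extended formulations*, arXiv:2411.03006.

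[15] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[16] J. Nie, P. A. Parrilo and B. Sturmfels, *Semidefinite representation of the k-ellipse*, in: *Algorithms in Algebraic Geometry*, Springer, 2008, 117–132.

[17] J. Saunderson, *Limitations on the expressive power of convex cones without long chains of faces*, SIAM Journal on Optimization **30** (2020), 1033–1047.

[18] C. Scheiderer, *Smooth hyperbolicity cones are second-order cone representable*, arXiv:2509.17121.

[19] T. Valkonen, *Extension of primal-dual interior point methods to diff-convex problems on symmetric cones*, Optimization **62** (2013), 345–377.
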